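# Simultaneous order assignment for port-Hamiltonian descriptor systems: three plants versus four

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers one proportional-derivative output feedback shared by several port-Hamiltonian (pH) descriptor plants. Every closed loop must be regular, impulse-free, asymptotically stable and pH, and must have a prescribed dynamical order. We treat plants whose input matrices have full column rank and which, taken one at a time, allow their whole range of orders. For up to three such plants, we characterize the assignable orders by inertia conditions that can be checked in polynomial time. For four such plants, the problem is complete for the existential theory of the reals ($\exists\mathbb R$), already for plants $M\dot x=u$, $y=x$. Moreover, there are solvable four-plant instances with $m$ ports and $I\le M\le 17I$ in which every feasible derivative gain has norm at least $2^{2^{\Omega(\sqrt m)}}$. If plants with a restricted range of orders are admitted, structure-preserving stabilization of four plants is $\exists\mathbb R$-hard even when no order is prescribed.

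## 1 Introduction

Consider a family of $N$ descriptor plants with constant real coefficients,

$$E_j\dot x=A_jx+B_ju,\qquad y=C_jx,\qquad j=1,\dots,N,\tag{1.1}$$

where $E_j$ and $A_j$ are square and $u,y\in\mathbb R^m$. The plants may describe, for instance, one mechanism under different loads. A single feedback $u=-Ky-F\dot y+v$ produces the closed loops

$$(E_j+B_jFC_j)\dot x=(A_j-B_jKC_j)x+B_jv,\qquad y=C_jx,\tag{1.2}$$

whose dynamical orders are $\operatorname{rank}(E_j+B_jFC_j)$.

Without further structure, output-feedback stabilization is hard even for one plant. It is NP-hard (Löfberg, 2026; Ahmadi et al., 2026) and in fact $\exists\mathbb R$-complete (Liu, 2026). The port-Hamiltonian (pH) structure of Beattie et al. (2018) removes this difficulty. Chu and Mehrmann (2024) solved structure-preserving stabilization and order assignment for one plant with a given pH representation. Shi and Zhang (2025) showed that the representation need only exist: their rank conditions and gains use the coefficient matrices alone.

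In the design of Shi and Zhang, every $K>0$ is a valid proportional gain. Their theorem on proportional feedback therefore applies at once to any number of plants. The derivative gain, however, is built from the plant. It is natural to ask how many plants can share it before efficiently checkable conditions cease to exist.

A threshold of this kind is known for dynamic controllers, where the classical test for two plants has no rational analogue for three (Blondel and Gevers, 1993). For static gains, Blondel and Tsitsiklis (1997) proved NP-hardness when the number of plants is part of the input. These results do not answer our question, in which stability itself can be had for free.

The question leads instead to common lower bounds of symmetric matrices in the Löwner order. Stott (2016), refining Kadison (1951), described the maximal lower bounds of two matrices and the ranks of the differences. Humeniuk et al. (2026) compute extremal bounds of finite families, but extremality alone does not prescribe the ranks. Tunçel et al. (2022) proved that minimizing the rank of a semidefinite matrix with a free diagonal is $\exists\mathbb R$-complete. In our problem every entry of the unknown is free, and the number of matrices is fixed.

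We prove the following results. All of them require the closed loops to remain pH.

1. For three plants satisfying Assumptions 2.1 and 2.2, we determine exactly which orders can be assigned. The test runs in polynomial time, and the three least orders are attained by one gain.

2. For four plants under the same assumptions, the problem is $\exists\mathbb R$-complete, and doubly exponential gains can be necessary. It stays NP-hard if the order of only one plant is to be changed. Thus, unless $\mathrm P=\mathrm{NP}$, three is the largest number of such plants that admits a polynomial-time test.

3. Under Assumption 2.1 alone, the four-plant problem is $\exists\mathbb R$-hard even without prescribed orders.

Section 2 reduces the feedback problem to a matrix problem. Sections 3 and 4 treat three and four plants, respectively. A condensed form used in Section 3 is derived in Appendix A.

**Notation.** We write $X\ge0$ ($X>0$) if $X$ is symmetric and positive semidefinite (definite). Symmetric matrices are identified with quadratic forms. The restriction of a form to a subspace $V$ is $X|_V$, and $\pi(X)$ is its number of positive eigenvalues. Norms are Euclidean or spectral. Complexity statements refer to rational data. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of integer polynomial equations and inequalities. It contains NP.

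## 2 Problem formulation and preliminary results

The index $j$ is dropped when only one plant is involved, and $n$ then denotes its state dimension.

**Definition 2.1.** A pair $(E,A)$ is *admissible* if $\det(sE-A)$ is not identically zero (regularity), has degree $\operatorname{rank}E$ (impulse-freeness), and has all its roots in $\Re(s)<0$ (asymptotic stability).

**Definition 2.2.** A system $(E,A,B,C)$ is *pH* if $A=(J-R)Q$, $B=G-P$ and $C=(G+P)^TQ$ for some matrices with

$$Q^TE\ge0,\qquad Q^T(J+J^T)Q=0,\qquad Q^TRQ\ge0,\qquad Q^TP=0.$$

**Assumption 2.1.** Each plant is pH, with no representation given. Moreover, $\operatorname{rank}B=m$ and

$$\operatorname{rank}\begin{bmatrix}sE-A&B\end{bmatrix}=\operatorname{rank}\begin{bmatrix}sE-A\\C\end{bmatrix}=n\quad\text{whenever }\Re(s)=0.\tag{2.1}$$

**Assumption 2.2.** Each plant satisfies

$$\operatorname{rank}\begin{bmatrix}E&0&0\\A&E&B\\C&0&0\end{bmatrix}=n+\operatorname{rank}\begin{bmatrix}E&B\end{bmatrix}.$$

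Put $\rho=\operatorname{rank}[E\ \ B]-m$. For a pH plant with $\operatorname{rank}B=m$, condition (2.1) and Assumption 2.2 together say exactly that every order from $\rho$ to $\rho+m$ can be assigned (Shi and Zhang, 2025, Corollary 4.2). Assumption 2.2 is automatic when $E$ is nonsingular.

**Problem 2.1.** Given the plants (1.1) and integers $r_1,\dots,r_N$, decide whether there are $K,F\in\mathbb R^{m\times m}$ such that, for every $j$, the closed loop (1.2) is admissible, is pH, and has order $r_j$.

The closed loops may have any pH representations, unrelated to each other and to those of the plants. The next proposition recasts the one-plant theory of Chu and Mehrmann and of Shi and Zhang in the form needed here.

**Proposition 2.1.** *Let a plant satisfy Assumption 2.1.*

*(i) There is a unique $m\times m$ matrix $M$ such that $Ex=Bw$ implies $w=MCx$. It satisfies $M\ge0$ and $\operatorname{rank}(E+BFC)=\rho+\operatorname{rank}(M+F)$ for all $F$.*

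*(ii) If the closed loop is pH, then $M+F\ge0$.*

*(iii) If $M+F\ge0$ and $K>0$, the closed loop is pH, regular and asymptotically stable. Under Assumption 2.2 it is also impulse-free.*

**Proof.** Every pH representation satisfies $C=B^TQ$, and (2.1) at $s=0$ shows that $Q$ is nonsingular. All statements are invariant under $(E,A,B,C)\mapsto(SET,SAT,SB,CT)$ with $S,T$ nonsingular. Taking $S=Q^T$ and $T=I$, we may assume $E\ge0$, $A+A^T\le0$ and $C=B^T$. A congruence and a Schur complement step then give

$$B=\begin{bmatrix}I_m&0&0\end{bmatrix}^T,\qquad E=\operatorname{diag}(M,E_{22},0),$$

with $M\ge0$ and with $E_{22}>0$ of size $\rho$. Thus $E_F:=E+BFC=\operatorname{diag}(M+F,E_{22},0)$, and (i) follows.

If $Q'$ belongs to a representation of the closed loop, then $Q'^TB=C^T$. Hence $M+F=B^TQ'^TE_FB\ge0$, which is (ii).

For (iii), put $A_K=A-BKC$. The closed loop is pH with $Q=I$. Suppose that $(sE_F-A_K)x=0$ with $\Re(s)\ge0$. The real part of $x^*(sE_F-A_K)x$ is a sum of nonnegative terms, so $Cx=0$ and $\Re(s)E_Fx=0$. It follows that $(\mathrm i\,\Im(s)E-A)x=0$, and (2.1) gives $x=0$. This proves regularity and stability.

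Since $E_F$ is symmetric, the closed loop is impulse-free exactly when the compression of $A_K$ to $\ker E_F$ is nonsingular (Dai, 1989). Assumption 2.2 says that the last diagonal block $A_{33}$ of $A$ is nonsingular. A null vector $x=(x_1,0,x_3)$ of the compression satisfies $x^TA_Kx=0$, so $x_1=Cx=0$. Then $A_{33}x_3=0$, and $x=0$. $\square$

The matrix $M$ is computed from a basis of $\ker[E\ \ {-B}]$, without a pH representation. Under both assumptions, Problem 2.1 is solvable if and only if some $F$ satisfies

$$M_j+F\ge0,\qquad \dim\ker(M_j+F)=k_j:=\rho_j+m-r_j,\qquad j=1,\dots,N.\tag{2.2}$$

Any $K>0$ then completes the design. We call such an $F$ *feasible* and the tuple $(k_j)$ *attainable*. These terms make sense for arbitrary symmetric $M_j$.

Our main hardness proof starts from the following result.

**Lemma 2.1** (Mnëv, 1988; Shor, 1991; see Matoušek, 2014). *Given signs $s_{abc}\in\{\pm1\}$ for all $1\le a<b<c\le n$, it is $\exists\mathbb R$-complete to decide whether there are points $w_1,\dots,w_n\in\mathbb R^2$ with $s_{abc}\det[w_b-w_a\ \ \ w_c-w_a]>0$ for all triples.*

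## 3 Coefficient-level order assignment for three plants

Throughout this section $(i,j,l)$ is an ordering of $(1,2,3)$, and $D_j=M_j-M_1$. Define

$$\begin{aligned}
z&=\dim(\ker D_2\cap\ker D_3),&\quad \sigma_{ij}=\sigma_{ji}&=\pi\big((M_l-M_i)|_{\ker(M_j-M_i)}\big),\\
\pi_{ij}&=\pi(M_j-M_i),&\quad \gamma_i&=\min_{0<t<1}\pi\big((1-t)M_j+tM_l-M_i\big).
\end{aligned}\tag{3.1}$$

The solvability conditions involve four auxiliary integers $e_0$ and $e_{ij}=e_{ji}$. They require, for every ordering,

$$0\le e_0\le z,\qquad 0\le e_{ij}\le\sigma_{ij},\qquad e_{ij}+e_{il}\le k_i-e_0\le\min\{\gamma_i,\ \pi_{ij}+e_{ij}\}.\tag{3.2}$$

The pencil formed by $D_2$ and $D_3$ may be singular or have Jordan blocks. The following condensed form removes both complications.

**Lemma 3.1.** *Let integers $k_i,e_0,e_{ij}$ satisfy (3.2) for a triple of symmetric matrices. Then there is a second triple of the same size with the following properties.*

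*(i) The same integers satisfy (3.2) for the second triple.*

*(ii) Nullities attainable for the second triple are attainable for the first.*

*(iii) The second triple is a direct sum of scalar triples and of planar triples. A planar triple consists of three affinely independent symmetric $2\times2$ matrices of trace zero.*

**Proof.** See Appendix A. $\square$

**Theorem 3.1.** *For three plants satisfying Assumptions 2.1 and 2.2, statements (a) and (b) are equivalent.*

*(a) Problem 2.1 is solvable with orders $r_1,r_2,r_3$.*

*(b) The integers $k_i=\rho_i+m-r_i$ satisfy (3.2) for some integers $e_0,e_{12},e_{13},e_{23}$.*

**Proof.** "(a) $\Longrightarrow$ (b)" Let $F$ be feasible. Put $W_i=\ker(M_i+F)$ and $W_0=W_1\cap W_2\cap W_3$, and set

$$e_0=\dim W_0,\qquad e_{ij}=\dim(W_i\cap W_j)-e_0.$$

By symmetry it suffices to treat the ordering $(1,2,3)$. For $w\in W_1$ we have $D_jw=(M_j+F)w$. So the form $D_j$ is nonnegative on $W_1$ and vanishes there exactly on $W_1\cap W_j=W_1\cap\ker D_j$. This gives $e_0\le z$ and the following bounds.

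- $D_3$ is positive definite on a complement of $W_0$ in $W_1\cap W_2$, so $e_{12}\le\sigma_{12}$.
- $D_2$ is positive definite on a complement of $W_1\cap W_2$ in $W_1$, so $k_1-e_0-e_{12}\le\pi_{12}$.
- For $0<t<1$, the form $(1-t)D_2+tD_3$ is positive definite on a complement of $W_0$ in $W_1$, so $k_1-e_0\le\gamma_1$.

Finally, $W_1\cap W_2$ and $W_1\cap W_3$ meet in $W_0$, so $e_0+e_{12}+e_{13}\le k_1$.

"(b) $\Longrightarrow$ (a)" We may assume the form in Lemma 3.1(iii). The gain is constructed on single blocks and on pairs of scalar blocks.

*Step 1: Single blocks.* On a scalar block $(\mu_1,\mu_2,\mu_3)$, the *tight* choice $F=-\min_i\mu_i$ contributes one unit of nullity to each index attaining the minimum. A larger $F$ contributes none. There are $z$ blocks with three equal entries, and there are $\sigma_{ij}$ blocks with $\mu_i=\mu_j<\mu_l$, which we call *$ij$-ties*. Reserve $e_0$ blocks of the first kind and $e_{ij}$ of the $ij$-ties for the tight choice.

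On a planar block, regard the traceless symmetric matrices as a Euclidean plane with the spectral norm. Take $F=\theta I-T$ with $T$ traceless. The eigenvalues of $M_i+F$ are $\theta\pm\|M_i-T\|$. The function $X\mapsto\|X-T\|^2-\theta^2$ is $\|X\|^2$ plus an affine function, so its value at each of the three points $M_i$ can be set to $0$ or $-1$ independently. The resulting $\theta^2$ is at least $\max_i\|M_i-T\|^2>0$. Hence each of the three nullities can be made $1$ or $0$ independently.

Let $s_i$ count the planar blocks together with the scalar blocks whose minimum is attained only at $i$. Each of these blocks offers an *optional* unit of nullity to index $i$. Put $h_i=k_i-e_0-e_{ij}-e_{il}\ge0$. The shortfall $\max\{h_i-s_i,0\}$ must come from pairs.

*Step 2: A matching for each index.* Consider index 1 and the unreserved scalar blocks. After positive scaling, write

$$\begin{aligned}
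(D_2,D_3)&=(-a,\ 1-a),&&0\le a<1,&&\text{if }\mu_2\le\mu_1<\mu_3\quad\text{(left blocks)},\\
(D_2,D_3)&=(b,\ b-1),&&0<b\le1,&&\text{if }\mu_3\le\mu_1<\mu_2\quad\text{(right blocks)}.
\end{aligned}$$

Join a left block to a right block if $a<b$. Let $\varphi(t)$ be the number of left blocks with $a<t$ plus the number of right blocks with $b>t$. Counting block by block gives

$$\pi\big((1-t)D_2+tD_3\big)=s_1+e_{12}+e_{13}+\varphi(t)\qquad(0<t<1),$$

$$\pi_{12}=s_1+e_{13}+\varphi(0),\qquad \pi_{13}=s_1+e_{12}+\varphi(1).$$

Thus (3.2) implies $\varphi(t)\ge h_1-s_1$ on $[0,1]$.

For any vertex cover of the graph, the uncovered blocks satisfy $b\le t\le a$ for some $t\in[0,1]$. The cover then has at least $\varphi(t)$ elements. By König's theorem there is a matching with $\max\{h_1-s_1,0\}$ edges. Choose such matchings for indices 2 and 3 as well.

A block can occur in the graphs of two indices $i$ and $j$ only if it is an $ij$-tie. If both matchings use it, reserve it and delete its two edges. For each index, this preserves the number of reserved units plus the number of matching edges. After finitely many such changes, all matched pairs are disjoint.

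*Step 3: Matched pairs.* On a pair matched for index 1, a shift and a scaling give

$$M_1=0,\qquad M_2=\operatorname{diag}(-a,b),\qquad M_3=\operatorname{diag}(1-a,b-1),\qquad 0\le a<b\le1.$$

Take $F=gg^T$. The equations $\det(M_2+F)=\delta_2$ and $\det(M_3+F)=\delta_3$ are linear in $g_1^2,g_2^2$ and have the solution

$$\begin{bmatrix}g_1^2\\g_2^2\end{bmatrix}=\frac1{b-a}\begin{bmatrix}1-a&a\\1-b&b\end{bmatrix}\begin{bmatrix}ab+\delta_2\\(1-a)(1-b)+\delta_3\end{bmatrix}.$$

Choose any $\delta_2,\delta_3\in\{0,1\}$, subject to $\delta_2=1$ if $a=0$ and $\delta_3=1$ if $b=1$. Then $g$ is real and nonzero. Each of $M_2+F$ and $M_3+F$ has a positive diagonal entry and a nonnegative determinant, so it is positive semidefinite and nonzero.

The pair therefore contributes exactly one unit to index 1. It retains the optional unit for index 2 if $a>0$, and the one for index 3 if $b<1$. These are precisely the optional units that its two blocks had in Step 1.

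Reserved blocks and matched pairs now contribute $k_i-\min\{h_i,s_i\}$ units to index $i$, and $s_i$ optional units remain available. Use $\min\{h_i,s_i\}$ of them, and take $F$ large on all other blocks. This gives (2.2). $\square$

Two plants are covered by repeating one of them. The theorem also shows that three plants never compete for their least orders.

**Corollary 3.1.** *For three plants satisfying Assumptions 2.1 and 2.2, put*

$$r_i^*=\rho_i+m-z-\min\{\gamma_i,\ \pi_{ij}+\sigma_{ij},\ \pi_{il}+\sigma_{il}\}.$$

*Every solvable instance has $r_i\ge r_i^*$, and $(r_1^*,r_2^*,r_3^*)$ can be assigned. If the differences $M_i-M_j$ are nonsingular, then exactly the triples with $r_i^*\le r_i\le\rho_i+m$ can be assigned.*

**Proof.** The first and last claims follow directly from (3.2). For the second, take $e_0=z$ and $e_{ij}=\sigma_{ij}$. Only the inequality $e_{ij}+e_{il}\le k_i-e_0$ needs checking.

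Choose a subspace of $\ker D_2$ of dimension $\sigma_{12}$ on which $D_3>0$, and a subspace of $\ker D_3$ of dimension $\sigma_{13}$ on which $D_2>0$. Then $\sigma_{12}\le\pi_{13}$ and $\sigma_{13}\le\pi_{12}$. The sum of the two subspaces is direct, and $(1-t)D_2+tD_3>0$ on it for $0<t<1$. Hence also $\sigma_{12}+\sigma_{13}\le\gamma_1$. $\square$

**Algorithm 1** (Solvability test for three plants under Assumptions 2.1 and 2.2)

1. Compute $\rho_i$, $M_i$ and $k_i$ from the coefficient matrices.
2. Compute the integers (3.1).
3. Test (3.2) for the at most $(m+1)^4$ choices of $e_0,e_{12},e_{13},e_{23}$.

The algorithm runs in polynomial time. Only $\gamma_i$ requires more than linear algebra. By Descartes' rule, the number of positive eigenvalues of a symmetric matrix is determined by the signs of the coefficients of its characteristic polynomial. Here these coefficients are polynomials in the single variable $t$, and their sign patterns on $(0,1)$ can be listed in polynomial time (Basu et al., 2006).

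## 4 Lower bounds for four plants

We use plants of the form

$$M_j\dot x=u,\qquad y=x,\qquad M_j>0.\tag{4.1}$$

They satisfy Assumptions 2.1 and 2.2 with $\rho_j=0$, and $M_j$ is the matrix of Proposition 2.1. All of them are stabilized by $K=I$, $F=0$.

Let $d,p\ge1$, and let $H_1,\dots,H_p$ be symmetric matrices of size $d+1$ with $\|H_i\|\le\frac12$. We shall encode the set

$$\mathcal X=\{\xi=(1,\xi')\in\mathbb R\times\mathbb R^d:\ \|\xi'\|<1,\ \ \xi^TH_i\xi>0\text{ for }i=1,\dots,p\}$$

in four plants. The rank conditions will force the gain to contain $p$ copies of a single vector $\xi$, and semidefiniteness will test one inequality on each copy. The copying device is a singular Kronecker pencil. Encoding many conditions in a few linear maps is a familiar idea from quiver Grassmannians (Reineke, 2013; Ringel, 2018).

Let $\mathcal P_q$ be the space of polynomials in $\lambda$ of degree less than $q$ with coefficients in $\mathbb R^{d+1}$. It carries the Euclidean inner product of the coefficients. Set

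$$\mathbb R^m=\mathcal P_{p+1}\oplus\mathcal P_p,\qquad m=(d+1)(2p+1),\qquad k=d(p+1)+p.$$

Let $\Lambda=\operatorname{diag}(1,-I_d)$ act on each coefficient. Let $H$ act on $\mathcal P_p$ by applying $H_i$ to the coefficient of $\lambda^{i-1}$. Define $L_j:\mathcal P_p\to\mathcal P_{p+1}$ and $S_j$ by

$$L_1f=f,\quad L_2f=-f,\quad L_3f=\lambda f,\qquad S_j=\begin{bmatrix}-\Lambda&L_j\\L_j^T&H\end{bmatrix}.$$

Since $L_j^T\Lambda L_j=\Lambda$, we have

$$S_j=U_j^T\begin{bmatrix}-\Lambda&0\\0&\Lambda+H\end{bmatrix}U_j,\qquad U_j=\begin{bmatrix}I&-\Lambda L_j\\0&I\end{bmatrix}.\tag{4.2}$$

Hence $S_j$ is nonsingular, $\pi(S_j)=k$ and $\|S_j^{-1}\|\le8$. The four plants and their orders are

$$M_j=9I-S_j^{-1},\quad r_j=m-k\quad(j=1,2,3),\qquad M_4=9I,\quad r_4=k.\tag{4.3}$$

In particular, $I\le M_j\le17I$. For $\xi\ne0$, define the $k$-dimensional subspace

$$W(\xi)=\{(a,f)\in\mathcal P_{p+1}\oplus\mathcal P_p:\ \xi^Ta(\lambda)\equiv0,\ \ f\in\xi\,\mathbb R[\lambda]\}.$$

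**Lemma 4.1.** *The forms $S_1,S_2,S_3$ coincide and are positive definite on a $k$-dimensional subspace $W$ if and only if $W=W(\xi)$ for some $\xi\in\mathcal X$.*

**Proof.** The forms coincide on $W$ exactly when

$$\langle a,f\rangle=\langle a,\lambda f\rangle=0\qquad\text{for all }(a,f)\in W.\tag{4.4}$$

Their common value is then $-\langle a,\Lambda a\rangle+\langle f,Hf\rangle$.

Every $W(\xi)$ satisfies (4.4). The common form is positive definite on it exactly when $-\Lambda>0$ on $\xi^\perp$ and $\xi^TH_i\xi>0$ for all $i$. The first condition says that $\xi$ is a multiple of some $(1,\xi')$ with $\|\xi'\|<1$. It remains to show that (4.4) and positivity force $W$ to have the form $W(\xi)$.

*Step 1: The second component.* Let $V_1=\{a:(a,0)\in W\}$. Let $V_2$ be the projection of $W$ to $\mathcal P_p$, and put $q=\dim V_2$. Since $-\Lambda>0$ on $V_1$, we have $k-q=\dim V_1\le d(p+1)$, so $q\ge p$.

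Polarizing (4.4) shows that $V_1$ is orthogonal to $V_2+\lambda V_2$. As $\dim\mathcal P_{p+1}=k+1$, it follows that $\dim(V_2+\lambda V_2)\le q+1$. Thus the requirement $\lambda f\in V_2$ imposes at most one linear condition on $f\in V_2$. By induction on $i$,

$$\dim\{f:\ f,\lambda f,\dots,\lambda^if\in V_2\}\ge q-i.$$

For $i=p$ this space is zero by degree, so $q=p$. For $i=p-1$ it contains a nonzero element, which must be a constant $\xi$. Therefore $V_2$ is spanned by $\xi,\lambda\xi,\dots,\lambda^{p-1}\xi$. Orthogonality and a dimension count give $V_1=\{a:\xi^Ta(\lambda)\equiv0\}$.

*Step 2: The splitting.* For $0\le\mu<p$ choose $(a_\mu,\lambda^\mu\xi)\in W$, and put $\beta_{\mu\nu}=\langle a_\mu,\lambda^\nu\xi\rangle$ for $0\le\nu\le p$. Polarizing (4.4) yields

$$\beta_{\mu\nu}=-\beta_{\nu\mu},\qquad\beta_{\mu,\nu+1}=-\beta_{\nu,\mu+1}\qquad(0\le\mu,\nu<p).$$

Hence $\beta_{\mu\mu}=\beta_{\mu,\mu+1}=0$. For $\nu\ge\mu+2$ we have $\beta_{\mu\nu}=-\beta_{\nu-1,\mu+1}=\beta_{\mu+1,\nu-1}$. Induction on $\nu-\mu$, followed by skew-symmetry, shows that every $\beta_{\mu\nu}$ vanishes. So $a_\mu\in V_1$, and $W=V_1\oplus V_2=W(\xi)$. $\square$

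**Theorem 4.1.** *For the data (4.3) and a matrix $F$, statements (a)–(c) are equivalent.*

*(a) $F$ is feasible.*

*(b) $M_j+F\ge0$ and $\operatorname{rank}(M_j+F)\le r_j$ for $j=1,\dots,4$.*

*(c) $F=YY^T-9I$, where the columns of $Y$ form an $S_1$-orthonormal basis of $W(\xi)$ for some $\xi\in\mathcal X$.*

**Proof.** Clearly (a) implies (b).

"(b) $\Longrightarrow$ (c)" The condition for $j=4$ gives $9I+F=YY^T$ with $Y\in\mathbb R^{m\times k}$. For $j\le3$,

$$M_j+F=(YY^TS_j-I)S_j^{-1}.$$

The nullity of this matrix equals that of the $k\times k$ matrix $Y^TS_jY-I$, and it is at least $k$. Hence $Y^TS_jY=I$ for $j=1,2,3$. Now apply Lemma 4.1 to the range of $Y$.

"(c) $\Longrightarrow$ (a)" The matrix $M_4+F=YY^T$ is positive semidefinite of rank $k$. For $j\le3$, Lemma 4.1 gives $Y^TS_jY=I$. Since $S_j$ is nonsingular and $\pi(S_j)=k$, the form $S_j$ is negative definite on the complement $\ker(Y^TS_j)$ of $W(\xi)$. The matrix

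$$S_j(M_j+F)S_j=S_jYY^TS_j-S_j$$

annihilates $W(\xi)$ and agrees with $-S_j$ on that complement. It is therefore positive semidefinite of rank $m-k$. $\square$

**Corollary 4.1.** *For four plants satisfying Assumptions 2.1 and 2.2, Problem 2.1 is $\exists\mathbb R$-complete. Hardness holds for plants (4.1) whose entries are integers bounded by an absolute constant. It also holds if the $r_j$ are only upper bounds on the orders.*

**Proof.** Condition (2.2) says that $M_j+F=Y_jY_j^T$, where $Y_j$ has $r_j-\rho_j$ columns and has a left inverse. This is a polynomial system of polynomial size, which proves membership.

For hardness, take an instance of Lemma 2.1 and let $\xi'=(w_1,\dots,w_n)$. Use the forms $\frac14s_{abc}\det[w_b-w_a\ \ \ w_c-w_a]$ as the $H_i$. Each has at most two nonzero entries per row, both equal to $\pm\frac18$, so $\|H_i\|\le\frac14$. The inequalities are homogeneous in $\xi'$, so a solution can be scaled into the unit ball. Thus the instance is solvable exactly when $\mathcal X\ne\emptyset$, and Theorem 4.1 applies.

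Each $H_i$ is supported on a $6\times6$ block of one of finitely many types. By (4.2), the entries of the $M_j$ lie in a fixed finite set of rationals. Multiplication by a fixed common denominator preserves solvability. $\square$

The next lower bound needs no complexity hypothesis.

**Corollary 4.2.** *For every $d\ge2$ there is a solvable instance of Problem 2.1 with four plants (4.1), $m=(d+1)(4d+1)$ and $I\le M_j\le17I$, in which every feasible gain satisfies $\|F\|\ge2^{2^{d-1}}$.*

**Proof.** Write $\xi=(\xi_0,\dots,\xi_d)$, and take as the $H_i$ one quarter of the $2d$ forms

$$\xi_0\xi_i\ \ (1\le i\le d),\qquad\tfrac12\xi_0^2-\xi_0\xi_1,\qquad\xi_i^2-\xi_0\xi_{i+1}\ \ (1\le i<d).$$

Then $\mathcal X$ is described by $0<\xi_1<\frac12$ and $0<\xi_{i+1}<\xi_i^2$. It is nonempty, and $\xi_d<2^{-2^{d-1}}$ on it.

In Theorem 4.1(c), the product $YY^T$ does not depend on the orthonormal basis. So we may take $(0,\lambda^{i-1}\xi)/\sqrt{\xi^TH_i\xi}$ as a column of $Y$, which shows $\|9I+F\|\ge1/(\xi^TH_i\xi)$. The form $\frac14\xi_0\xi_d$ gives $\|F\|\ge4\cdot2^{2^{d-1}}-9\ge2^{2^{d-1}}$. $\square$

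By comparison, any order can be assigned to a single plant (4.1) with $\|F\|\le\|M\|$, by cancelling part of the spectral decomposition of $M$.

Without Assumption 2.2, impulse-freeness itself imposes rank bounds. The prescribed orders can then be dropped.

**Theorem 4.2.** *For four plants satisfying Assumption 2.1, it is $\exists\mathbb R$-hard to decide whether some $K,F$ make all closed loops admissible and pH. This holds even when each plant alone admits such gains.*

**Proof.** Start from (4.3). For $j\le3$, let the columns of $\Gamma_j$ be a basis of a $k$-dimensional subspace on which $S_j>0$. Let those of $\Gamma_4$ be a basis of an $(m-k)$-dimensional subspace on which $S_1<0$. Symmetric Gaussian elimination finds rational bases in polynomial time. Thus $\Gamma_j$ has $m-r_j$ columns. Define

$$E_j=\begin{bmatrix}M_j&0\\0&0\end{bmatrix},\qquad A_j=\begin{bmatrix}0&\Gamma_j\\-\Gamma_j^T&0\end{bmatrix},\qquad B_j=C_j^T=\begin{bmatrix}I\\0\end{bmatrix}.$$

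These plants are pH with $Q=I$, and (2.1) holds because $\Gamma_j$ is injective. By Proposition 2.1, pH closed loops require $M_j+F\ge0$.

Let the columns of $V$ be a basis of $\ker(M_j+F)$. The $j$th closed loop is impulse-free exactly when

$$\begin{bmatrix}-V^TKV&V^T\Gamma_j\\-\Gamma_j^TV&0\end{bmatrix}$$

is nonsingular. Injectivity of $V^T\Gamma_j$ is necessary for this, and it is sufficient if $K>0$. In particular, $K=I$ and $F=-M_j$ work for plant $j$ alone. Any common solution has $\operatorname{rank}(M_j+F)\le r_j$, so $\mathcal X\ne\emptyset$ by Theorem 4.1.

Conversely, take $K=I$ and $F$ as in Theorem 4.1(c). The range of $M_4+F$ is $W(\xi)$, on which $S_1>0$. For $j\le3$, the range of $M_j+F$ is $\ker(Y^TS_j)$, on which $S_j<0$. In each case this range meets the range of $\Gamma_j$ only in zero, so $V^T\Gamma_j$ is injective. Proposition 2.1(iii) supplies the other closed-loop properties. The reduction in Corollary 4.1 completes the proof. $\square$

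The construction (4.3) imposes four exact rank drops. A different reduction shows that one rank drop already suffices for NP-hardness.

**Theorem 4.3.** *For four plants (4.1), Problem 2.1 is NP-hard even when $r_1=r_2=r_3=m$ and $r_4=m/2$.*

**Proof.** We reduce from Partition (Garey and Johnson, 1979): given positive integers $c_1,\dots,c_n$, decide whether $\sum\pm c_i=0$ for some signs. Put

$$g=\frac c{\|c\|},\qquad e=\frac{(1,\dots,1)^T}{\sqrt n},\qquad\Delta=\operatorname{diag}(1,\dots,n),\qquad\delta=\frac1{n\sum c_i},\qquad\eta=\frac{\delta}{60n^2}.$$

On pairs $(a,b)\in\mathbb R^n\times\mathbb R^n$, define the rational forms

$$\Phi_0=(1+\tfrac\delta2)\|a\|^2-(g^Ta)^2-(e^Tb)^2,\qquad\Phi_1=\|a\|^2-\|b\|^2,\qquad\Phi_2=a^T\Delta a-b^T\Delta b,$$

and $\Phi_3=-\Phi_1-\Phi_2$. Let $m=2n$, $M_4=\tau I$ and $M_j=\tau I+\Phi_0+4\eta^{-1}\Phi_j$ for $j\le3$. Here $\tau$ is an integer of polynomial length that makes all four matrices positive definite.

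Suppose that $g^TU_0e=0$ for a diagonal sign matrix $U_0$. On the subspace $b=U_0a$ we have $\Phi_1=\Phi_2=\Phi_3=0$ and $\Phi_0\ge\frac\delta2\|a\|^2$. Let $M_4+F$ be a large multiple of the orthogonal projector onto the orthogonal complement of this subspace. It has rank $n$, and $M_j+F>0$ for $j\le3$.

Conversely, let $F$ be feasible and $W=\ker(M_4+F)$. On $W$ we have $\Phi_0+4\eta^{-1}\Phi_j\ge0$ for $j\le3$. Since $\Phi_1+\Phi_2+\Phi_3=0$, this gives $\Phi_0\ge0$ and $|\Phi_j|\le\frac\eta2\Phi_0\le\eta\|a\|^2$ on $W$. In particular, $a=0$ forces $b=0$. So $W$ is a graph $b=Ua$, with

$$\|U^TU-I\|\le\eta,\qquad\|U^T\Delta U-\Delta\|\le\eta.$$

The singular values of $U$ are within $\eta$ of $1$, and

$$\|\Delta U-U\Delta\|=\|(I-UU^T)\Delta U+U(U^T\Delta U-\Delta)\|\le4n\eta.$$

Hence the off-diagonal part of $U$ has norm at most $4n^2\eta$, and the moduli of its diagonal entries are within $5n^2\eta$ of $1$. Thus $\|U-U_0\|\le9n^2\eta$ for some diagonal sign matrix $U_0$.

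The inequality $\Phi_0\ge0$ on $W$ says that $\|gg^T+U^Tee^TU\|\le1+\frac\delta2$. Consequently,

$$1+|g^TU_0e|=\|gg^T+U_0ee^TU_0\|\le1+\tfrac\delta2+27n^2\eta<1+\delta.$$

The corresponding signed sum of the $c_i$ has modulus less than $\delta\sqrt n\,\|c\|\le1$, so it is zero. $\square$

Two ports are enough to show that Corollary 3.1 fails for four plants.

**Example 4.1.** Consider the plants (4.1) with

$$M_1=\begin{bmatrix}4&0\\0&2\end{bmatrix},\quad M_2=\begin{bmatrix}2&0\\0&4\end{bmatrix},\quad M_3=\begin{bmatrix}3&2\\2&3\end{bmatrix},\quad M_4=\begin{bmatrix}3&-2\\-2&3\end{bmatrix}.$$

Their traceless parts are the points $(\pm1,0)$ and $(0,\pm2)$. As in Step 1 of the proof of Theorem 3.1, a gain with all $M_j+F\ge0$ corresponds to a disc containing these points. A plant has order one exactly when its point lies on the boundary.

Any three of the plants, taken without the fourth, can be given order one together. For the first three, use $K=I$ and $F=-\frac14\begin{bmatrix}7&3\\3&7\end{bmatrix}$.

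Within the family of four, each plant can still be given order one, because its point is a vertex of the convex hull. No gain gives order one to all four, because the points do not lie on a circle.

## 5 Conclusion

Under Assumptions 2.1 and 2.2, the coefficient-level conditions for structure-preserving order assignment extend from one plant to three, with inertia conditions added to the rank conditions. With four plants the problem is $\exists\mathbb R$-complete, and feasible gains can be doubly exponentially large.

The three-plant problem remains open when Assumption 2.2 fails or an input matrix is rank deficient. Our lower bounds use the requirement that the closed loops be pH, and they make no claim about gains that destroy this structure.

## Appendix A. Proof of Lemma 3.1

A common shift or a common congruence of the triple changes neither the integers (3.1) nor the attainable nullities. We combine these operations with inversion, which Stott (2016) also uses to exchange upper and lower bounds.

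*Step 1: Inversion.* Choose a symmetric $Z$ with $M_j+Z\ge\varepsilon^{-1}I$ for all $j$, and put

$$X_j=(M_j+Z)^{-1},\qquad\widetilde M_j=-X_j.$$

We claim that, for small $\varepsilon>0$ and every such $Z$, the new triple has properties (i) and (ii).

If $\widetilde M_j+\widetilde F\ge0$, then $\widetilde F\ge X_j>0$. With $F=Z-\widetilde F^{-1}$, the matrix

$$M_j+F=X_j^{-1}-\widetilde F^{-1}=X_j^{-1}(\widetilde M_j+\widetilde F)\widetilde F^{-1}$$

is positive semidefinite and has the same rank as $\widetilde M_j+\widetilde F$. This proves (ii).

For (i) it suffices, by symmetry, to treat index 1. The resolvent identity gives

$$\widetilde M_j-\widetilde M_1=X_1\widetilde D_jX_1,\qquad\widetilde D_j:=D_j-D_jX_jD_j=X_1^{-1}X_jD_j.\tag{A.1}$$

Hence $\ker\widetilde D_j=\ker D_j$ and $\widetilde D_j\ge D_j-\varepsilon D_j^2$. So $z$ is unchanged, and $\pi_{1j}$ and $\sigma_{1j}$ do not decrease when $\varepsilon$ is small. It remains to show that

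$$\Psi(t)=(1-t)(D_2-\varepsilon D_2^2)+t(D_3-\varepsilon D_3^2)$$

has at least $k_1-e_0$ positive eigenvalues for every $t\in(0,1)$.

Let $V$ be the sum of the positive spectral subspace of $D_2$ and a $\sigma_{12}$-dimensional subspace of $\ker D_2$ on which $D_3>0$. By (3.2), $\dim V=\pi_{12}+\sigma_{12}\ge k_1-e_0$. Choose $c>0$ such that $cD_2+D_3>0$ on $V$. For small $\varepsilon$, both $D_2-\varepsilon D_2^2\ge\frac12D_2\ge0$ and $cD_2+D_3-\varepsilon D_3^2>0$ hold on $V$. Therefore

$$\Psi(t)\ge t\,(cD_2+D_3-\varepsilon D_3^2)>0\quad\text{on }V,\qquad 0<t\le\frac1{2c+1}.$$

The same argument applies near $t=1$. The remaining values of $t$ lie in a compact subinterval of $(0,1)$ that does not depend on $\varepsilon$. There the $\gamma_1$ largest eigenvalues of $(1-t)D_2+tD_3$ have a positive lower bound, so $\pi(\Psi(t))\ge\gamma_1\ge k_1-e_0$ for small $\varepsilon$. This proves the claim.

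If the triple is block diagonal, we take $Z$ block diagonal as well. Scalar blocks that have been split off then stay scalar. The next two steps concern the remaining block.

*Step 2: Removing singular differences.* Suppose that some difference is singular. After relabelling and shifting, $M_1=0$ and $D_2w=0$ for some $w\ne0$.

If $D_3w=0$, any complement of $w$ splits off a scalar block. If $w^TD_3w\ne0$, the complement $(D_3w)^\perp$ does so. In the remaining case, apply an inversion. By (A.1),

$$\widetilde D_2w=0,\qquad w^T\widetilde D_3w=-(D_3w)^TX_3(D_3w)<0,$$

so a scalar block splits off from the new triple. After finitely many repetitions, the remaining block is empty or has three nonsingular differences.

*Step 3: Separating the eigenvalues.* Shift so that $M_1=0$. Invert once more, with $Z=S^{-1}$ on the remaining block and $S>0$ small. The new differences are

$$S-(D_j+S^{-1})^{-1}=ST_j^{-1}S,\qquad T_j=D_j^{-1}+S,\qquad j=2,3.$$

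The matrix $\Omega=T_2-T_3=D_2^{-1}(D_3-D_2)D_3^{-1}$ is nonsingular and independent of $S$. The discriminant of $\det(\lambda\Omega-T_3)$ is a polynomial in the symmetric matrix $S$. It is not identically zero: in a basis that diagonalizes the form $\Omega$, we can make $T_3$ any diagonal matrix. Hence there are arbitrarily small $S>0$ for which the pencil $\lambda\Omega-T_3$ has simple eigenvalues.

Eigenvectors $w,w'$ for distinct eigenvalues satisfy $w^TT_2w'=w^TT_3w'=0$. Form a real basis from the real eigenvectors and from the real and imaginary parts of one eigenvector for each nonreal pair. In this basis the forms $T_2$ and $T_3$ are block diagonal, with blocks of size one and two.

The blocks of size two are traceless because $w^TT_j\bar w=0$. The two blocks belonging to a nonreal pair are linearly independent, since otherwise the eigenvalues would be real.

The inverse of a nonzero traceless symmetric $2\times2$ matrix is a positive multiple of that matrix. Therefore $(0,T_2^{-1},T_3^{-1})$ is congruent to a triple of the form (iii). Each of the finitely many operations used has properties (i) and (ii), and so does their composition. $\square$
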